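# Congested Facility Location Beyond Consistency of Aversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the congested facility location model of Peng and Zhou, agents on an interval want a facility near themselves and far from the other members of their group. The model assumes *Consistency of Aversion*, which caps the strength of competition. We ask which mechanisms remain truthful above the cap, when groups are public and locations are private. A dominant-strategy mechanism must ignore every group above the cap, but an ex post truthful mechanism need not.

Suppose that every agent has a competitor and that each group avoids finitely many critical externality factors. We prove that the deterministic ex post truthful mechanisms are exactly the generalized medians of *winsorized* reports: an explicit number of extreme reports must be clipped in each group. No continuity, unanimity or anonymity is assumed. The result follows from a characterization for pairwise externalities under analogous conditions. On an undirected competition graph with no isolated vertex and a common edge weight above 1, a non-constant mechanism of this kind exists if and only if some component is a clique of odd size. We also obtain the tight worst-case approximation ratio for the social cost above the cap. Under the conditions of the characterization, we give a best possible deterministic mechanism for total travel distance.

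## 1 Introduction

Mechanism design for facility location rests on the fact that each agent likes the facility best at her own location. This makes the median and its generalizations truthful [Mou80; PT09]. Competition puts this fact at risk. A team that shares a gymnasium with several rivals may accept a longer trip if the rivals must travel farther too.

Peng and Zhou [PZ24] model this effect by dividing agents into groups of competitors. A member of group $G_j$ pays her own distance plus $\alpha_j$ times the total proximity of the other members. We call $\lambda_j=\alpha_j(|G_j|-1)$ the *load* of the group. Their Consistency of Aversion assumption amounts to $\lambda_j\le1$, and all of their mechanisms are analyzed under it. For any fixed positive $\alpha_j$, the assumption fails once the group is large enough. Preferences then need not be single-peaked, and an agent's favorite location depends on the private information of others.

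Truthfulness does not disappear at that point. Consider three competitors and a facility at their median. Each can move the facility only within the interval between the other two. Such a move brings one rival closer by exactly as much as it takes the other away, so lying does not pay however strong the competition is. This suggests the following question.

*Which mechanisms remain truthful when competition is too strong for Consistency of Aversion, and how well can they locate the facility?*

### 1.1 Our Contribution

We take externality factors and group memberships to be public. A mechanism is *ex post truthful* if truthful reporting is a Nash equilibrium at every location profile. This is a standard notion when costs depend on the private information of others. Our characterizations concern deterministic mechanisms and *regular* instances, in which every agent has a competitor and finitely many knife-edge equalities are excluded (Definition 2.3). Table 1 summarizes the approximation results.

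| Objective | Strategyproof | Ex post truthful |
|---|---|---|
| Social cost | UB = LB = $\frac{\lambda+1}{2}$ | UB = LB = $\frac{\lambda+1}{2}$ |
| Travel cost | Unbounded | UB = LB = $\frac{3\lambda-1}{\lambda+1}$ (†) |

*Table 1: Optimal deterministic ratios, in the worst case over group structures with loads at most $\lambda$, for $\lambda>1$. (†): limit as the size of the smallest group grows.*

- **Characterization.**
  - *Pairwise externalities.* The ex post truthful mechanisms are exactly the generalized medians in which an agent is pivotal only when the externalities on her two sides nearly cancel (Theorem 3.4).
  - *Groups.* A mechanism must clip about a fraction $(1-1/\lambda_j)/2$ of the reports at each end of a group with $\lambda_j>1$. It may then apply any generalized median (Theorem 3.5). For one group of odd size at least 3 with factor above $1/2$, the median is the only unanimous ex post truthful mechanism.
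  - *Competition graphs.* If competition is mutual and all nonzero weights exceed 1, only components that are odd cliques can influence the facility, and only through their medians (Theorem 3.8). Under such strong competition, the disjoint groups of [PZ24] are therefore necessary for any agent to have a say.
- **Approximation.**
  - *Social cost.* A strategyproof mechanism, Reg-M, has ratio $(\lambda+1)/2$. No ex post truthful mechanism has a better worst-case ratio, even with randomization.
  - *Travel cost.* A mechanism Trim-M has the best ratio among deterministic ex post truthful mechanisms for *every* regular choice of group sizes and factors.

### 1.2 Related Work

Procaccia and Tennenholtz [PT09] initiated approximate mechanism design for facility location. The closest work is [PZ24], which gives mechanisms and lower bounds for loads at most 1 but no characterization. Other models consider pairwise externalities [Li+19], positive externalities within groups [WZL24], and altruistic agents [ZCL24].

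Generalized medians are due to Moulin [Mou80]. Border and Jordan [BJ83] obtain them for symmetric preferences under unanimity. Massó and Moreno de Barreda [MM11] describe the discontinuous rules that appear without unanimity. Aziz et al. [Azi+20] show that competition for limited capacity removes those additional rules and leaves exactly the generalized medians. In our setting, competition removes the discontinuous rules and, as it grows, removes generalized medians too.

Jehiel et al. [Jeh+06] prove impossibility results for ex post implementation with transfers, and Feng, Niemeyer and Wu [FNW23] do so without transfers. Lemma 3.3 uses an idea from this literature: agents who can cross the same boundary between two outcomes must all be indifferent on it.

Filos-Ratsikas and Voudouris [FV21] study mechanisms that are required to pick one representative per district. They prove a tight strategyproof ratio of 3 for districts of equal size on the line. Here the two-stage form follows from incentives (Corollary 3.6), and our travel cost ratio rises from 1 toward their 3 as the load grows.

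## 2 Preliminaries

Let $N=\{1,\dots,n\}$ be the set of agents, with private locations $\mathbf x=(x_1,\dots,x_n)\in[0,1]^n$. A mechanism is a function $f:[0,1]^n\to[0,1]$. Mechanisms are deterministic except in Theorem 4.3. Given a public real matrix $A=(a_{ik})$ with zero diagonal, the cost of agent $i$ for a facility at $y$ is
$$
c_i(y,\mathbf x)=|y-x_i|+\sum_{k\in N}a_{ik}\bigl(1-|y-x_k|\bigr).
$$
Agent $k$ is a *competitor* of $i$ if $a_{ik}>0$.

In the *group model* of [PZ24], $N$ is partitioned into groups $G_1,\dots,G_m$ of sizes $n_1,\dots,n_m$. We have $a_{ik}=\alpha_j\ge0$ for distinct $i,k\in G_j$, and $a_{ik}=0$ otherwise. Group $j$ is *overloaded* if its load $\lambda_j=\alpha_j(n_j-1)$ exceeds 1.

**Definition 2.1.** A mechanism $f$ is **strategyproof** if $c_i(f(x_i,\mathbf x'_{-i}),\mathbf x)\le c_i(f(\mathbf x'),\mathbf x)$ for all $i,\mathbf x,\mathbf x'$. It is **ex post truthful** if this holds whenever $\mathbf x'_{-i}=\mathbf x_{-i}$.

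The first notion is the one used in [PZ24]. It leaves no room to consult an overloaded group.

**Proposition 2.2.** *The output of a strategyproof mechanism does not depend on the report of any member of an overloaded group.*

We write $S+i$ for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$. Let $R(z)=\{i:x_i>z\}$, and define the *imbalance* of agent $i$ at a set $S$ by
$$
b_i(S)=\sum_{k\in S}a_{ik}-\sum_{k\notin S}a_{ik}.
$$
The externality term of $c_i(\cdot,\mathbf x)$ has right derivative $b_i(R(z))$ at $z$.

**Definition 2.3.** An instance $A$ is **regular** if every agent has a competitor and $|b_i(S)|\ne1$ for all $i\in N$ and $S\subseteq N$.

In the group model, regularity means that $n_j\ge2$, $\alpha_j>0$ and $1/\alpha_j\notin\{n_j-1,n_j-3,\dots\}$ for every $j$.

**Observation 2.4.** *Let the instance be regular and let $y<y'$. If $(y,y')$ contains neither $x_i$ nor any $x_k$ with $a_{ik}\neq0$, then $c_i(y,\mathbf x)\ne c_i(y',\mathbf x)$.*

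Indeed, the cost is affine on this interval, with a slope of the form $\pm1+b_i(S)\neq 0$.

**Mechanism 2.5 (Generalized Median [Mou80]).** Fix numbers $p_S\in[0,1]$ for $S\subseteq N$, with $p_S\le p_T$ whenever $S\subseteq T$. Output
$$
M_p(\mathbf x)=\max_{S\subseteq N}\ \min\bigl(\{p_S\}\cup\{x_i:i\in S\}\bigr).
$$

Equivalently, for all $z\in[0,1)$,
$$
M_p(\mathbf x)>z\iff p_{R(z)}>z. \tag{1}
$$
It follows that $M_p(\mathbf 1_S)=p_S$, where $\mathbf 1_S$ places $S$ at 1 and everyone else at 0. It also follows that
$$
M_p(\mathbf x)=\operatorname{med}\bigl(M_p(0,\mathbf x_{-i}),\,x_i,\,M_p(1,\mathbf x_{-i})\bigr),\qquad M_p(0,\mathbf x_{-i})\le M_p(1,\mathbf x_{-i}). \tag{2}
$$

We consider the *social cost* $\mathrm{sc}(y,\mathbf x)=\sum_i c_i(y,\mathbf x)$ and the *travel cost* $\mathrm{tc}(y,\mathbf x)=\sum_i|y-x_i|$. The latter suits a planner who must respect the incentives created by rivalry but does not count a rival's inconvenience as a benefit. The *approximation ratio* of a mechanism is the least $\rho$ such that its objective value is at most $\rho$ times the optimum on every profile. Omitted proofs are in Appendix A.

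## 3 Characterization

We first treat an arbitrary matrix $A$, and then specialize to groups and to graphs.

### 3.1 Pairwise Externalities

Call $p$, and the mechanism $M_p$, **balanced** if $p_S<p_{S+i}$ implies $|b_i(S)|\le1$.

**Lemma 3.1.** *In every instance, every balanced generalized median is ex post truthful.*

For the converse we cannot assume that $f$ is monotone, because an agent may be indifferent between two locations on the same side of her. The next lemma describes when this can happen.

**Lemma 3.2.** *Let $f$ be ex post truthful in a regular instance. Fix $\mathbf x_{-i}$ and reports $s<s'$ with distinct outcomes $y=f(s,\mathbf x_{-i})$ and $y'=f(s',\mathbf x_{-i})$. Let $J$ be the open interval between $y$ and $y'$. Then one of the following holds.*

*(i) $y<y'$, and $(s,s')$ meets $J$.*

*(ii) $(s,s')$ is disjoint from $J$, agent $i$ is indifferent between $y$ and $y'$ when located at either $s$ or $s'$, and $x_k\in J$ for some $k$ with $a_{ik}\ne0$.*

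*Proof.* Let $\Delta(t)$ be the cost of the left endpoint of $J$ minus the cost of the right endpoint, for agent $i$ located at $t$. The function $\Delta$ is continuous, strictly increasing on $J$, and constant on each side of $J$.

Suppose that $(s,s')$ meets $J$, so that $\Delta(s)<\Delta(s')$. If $y>y'$, truthfulness would give $\Delta(s)\ge0\ge\Delta(s')$. Hence (i) holds.

Otherwise $\Delta(s)=\Delta(s')$, and the two truthfulness constraints force both values to be zero. Since $s\notin J$, Observation 2.4 provides the agent $k$. ∎

We now consider profiles in which all agents but one are at the endpoints. A single competitor is enough to rule out jumps there.

**Lemma 3.3.** *Let $f$ be ex post truthful in a regular instance, and let $\mathbf x_{-i}$ place $S\subseteq N-i$ at 1 and the other agents at 0. Then $f(0,\mathbf x_{-i})\le f(1,\mathbf x_{-i})$, with equality if $|b_i(S)|>1$. Moreover, for all $s\in[0,1]$,*
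$$
f(s,\mathbf x_{-i})=\operatorname{med}\bigl(f(0,\mathbf x_{-i}),\,s,\,f(1,\mathbf x_{-i})\bigr).
$$

*Proof.* Choose a competitor $k$ of $i$. By reflecting the interval, we may assume that $x_k=0$. Let $\phi(s,t)$ be the outcome when $i$ reports $s$, $k$ reports $t$, and the remaining agents stay at their endpoints.

Put $\beta=b_i(S)$. When $t=0$, the cost of agent $i$ located at $s$ is $|y-s|+\beta y$ plus a constant. If $|\beta|>1$, this is strictly monotone in $y$, in a direction independent of $s$. Then $\phi(\cdot,0)$ is constant and we are done.

Otherwise $|\beta|<1$, so the cost strictly decreases up to $s$ and strictly increases afterward. Let $K$ be the closure of the range of $\phi(\cdot,0)$. By truthfulness and continuity of the cost, $\phi(s,0)$ minimizes the cost over $K$. If $K$ is an interval, then $\phi(s,0)$ is the point of $K$ nearest to $s$, which proves the lemma.

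Suppose instead that $u<v$ belong to $K$ and $(u,v)\cap K=\emptyset$. When $t=0$, agent $i$ is indifferent between $u$ and $v$ if she is located at
$$
\tau=\tfrac12\bigl(u+v+\beta(v-u)\bigr)\in(u,v).
$$
We have $\phi(u,0)=u$, and $\phi(s,0)=v$ for $s\in(\tau,v]$. Fix any $t\in(u,v]$.

**Step 1: $\phi(s,t)=v$ for all $s\in(\tau,v]$.** Suppose that $w=\phi(s,t)\ne v$. Apply Lemma 3.2 to the reports $0<t$ of agent $k$. Alternative (i) fails because $t\le v$. In alternative (ii), the agent between the outcomes can only be $i$. Hence $t\le w<s<v$, we have $a_{ki}\ne0$, and $k$ is indifferent between $w$ and $v$.

Choose $s'\in(\max\{w,\tau\},s)$. The same argument shows that $w'=\phi(s',t)$ is at least $t$. If $w'\neq w$, apply Lemma 3.2 to the reports $s'<s$ of agent $i$. Alternative (i) fails because $w<s'$, and (ii) fails because $w,w'\ge t$. So $w'=w$.

Thus $k$ is indifferent between $w$ and $v$ both when $i$ is at $s$ and when $i$ is at $s'$. Since $s,s'\in(w,v)$, her cost differences in these two profiles differ by $2|a_{ki}|(s-s')>0$. This is a contradiction.

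**Step 2: $\phi(u,t)=v$.** Let $w=\phi(u,t)$. If $w<u$, both alternatives of Lemma 3.2 fail for the reports $0<t$ of agent $k$, whose outcomes are $u$ and $w$. If $w>v$, both fail for the reports $u<v$ of agent $i$, whose outcomes are $w$ and $v$.

Suppose that $u\le w<v$. With $i$ at $\tau$ and $k$ at $0$, the difference $c_i(v)-c_i(w)$ is nonnegative, and it is positive if $w>u$. Moving $k$ to $t$ adds $2a_{ik}\max\{t-w,0\}$, which is positive if $w=u$. So with $k$ at $t$, agent $i$ located slightly to the right of $\tau$ strictly prefers $w$ to $v$. She obtains $v$ by Step 1 and could obtain $w$ by reporting $u$, a contradiction.

**Step 3.** Place $i$ at $u$. Agent $k$ obtains $u$ by reporting $0$, and obtains $v$ by reporting any $t\in(u,v]$. Her cost difference $c_k(u)-c_k(v)$ is therefore at most zero when she is at $0$, and at least zero when she is in $(u,v]$. As a function of her location, it is continuous and constant on $[0,u]$. Hence it is zero when she is at $u$. No agent then lies in $(u,v)$, which contradicts Observation 2.4. ∎

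These boundary profiles determine the whole mechanism.

**Theorem 3.4.** *In a regular instance, a mechanism is ex post truthful if and only if it is a balanced generalized median.*

*Proof.* Sufficiency is Lemma 3.1. Let $f$ be ex post truthful and set $p_S=f(\mathbf 1_S)$. By Lemma 3.3, $p$ is monotone and balanced.

We prove $f(\mathbf x)=M_p(\mathbf x)$ by induction on the size of $D=\{i:0<x_i<1\}$. Lemma 3.3 and (2) cover $|D|\le1$. Let $|D|\ge2$, and suppose that $y=f(\mathbf x)$ differs from $z=M_p(\mathbf x)$. We first show that $x_i=z$ for all $i\in D$. We argue for $y>z$, the other case being symmetric.

**Case 1: $x_i>z$ for some $i\in D$.** By (2) and induction, $f(1,\mathbf x_{-i})=z$. Raising the report from $x_i$ to $1$ lowers the outcome, so Lemma 3.2(ii) applies. It gives $x_i\ge y$ and an agent $k$ with $x_k\in(z,y)$. But then $k\in D$ and $x_k>z$, so the same argument gives $x_k\ge y$. This is a contradiction.

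Case 1 is thus impossible. In particular, no agent lies in $(z,y)$.

**Case 2: $x_i<z$ for some $i\in D$.** By (2) and induction, $f(0,\mathbf x_{-i})=z$. Apply Lemma 3.2 to the reports $0<x_i$. Alternative (i) fails because $x_i<z$, and (ii) fails because no agent lies in $(z,y)$.

So $f$ and $M_p$ can differ at a profile with interior set $D$ only if all agents of $D$ are at $M_p(\mathbf x)$. Consider such a profile and fix $i\in D$. Since $|D|\geq 2$, we have $f(s,\mathbf x_{-i})=M_p(s,\mathbf x_{-i})$ for all $s\in(0,1)\setminus\{z\}$. These outcomes tend to $z$ as $s\to z$. Taking this limit in the two truthfulness constraints between the locations $s$ and $z$ gives $c_i(y,\mathbf x)=c_i(z,\mathbf x)$. No agent lies strictly between $y$ and $z$, which contradicts Observation 2.4. ∎

Both parts of regularity are needed. If $A=0$, letting one agent choose between $0$ and $1$ is truthful. For one group of two agents with $\alpha_1=1$, the mechanism $\frac12\min\{x_1,x_2\}$ is ex post truthful: the left agent gets her minimum possible cost, and the right agent is indifferent among all outcomes she can cause. Neither mechanism satisfies (2).

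### 3.2 Groups

In the group model, let $r_j$ be the least integer $r\ge0$ with $\alpha_j(n_j-1-2r)\le1$. Then $r_j=0$ exactly when $\lambda_j\le1$. For an overloaded group,
$$
r_j=\Bigl\lceil\tfrac{n_j-1}{2}\bigl(1-\tfrac1{\lambda_j}\bigr)\Bigr\rceil. \tag{3}
$$
We always have $2r_j\le n_j$. Equality holds exactly when $n_j$ is even and $\alpha_j>1$, and we then call the group *silent*.

The *winsorized profile* $\hat{\mathbf x}$ is obtained as follows. In each non-silent group, raise the $r_j$ smallest reports to the $(r_j+1)$-th smallest, and lower the $r_j$ largest to the $(r_j+1)$-th largest. In each silent group, replace all reports by 0.

**Theorem 3.5.** *In a regular instance of the group model, a mechanism is ex post truthful if and only if it has the form $\mathbf x\mapsto M_q(\hat{\mathbf x})$ for some generalized median $M_q$. These mechanisms are also ex post truthful without regularity.*

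*Proof.* For $S\subseteq N$, define $\hat S$ group by group. With $\ell=|S\cap G_j|$, let
$$
\hat S\cap G_j=\begin{cases}\emptyset&\text{if $G_j$ is silent or }\ell\le r_j,\\ G_j&\text{if $G_j$ is not silent and }\ell\ge n_j-r_j,\\ S\cap G_j&\text{otherwise.}\end{cases}
$$
The map $S\mapsto\hat S$ is monotone, and $\{i:\hat x_i>z\}=\widehat{R(z)}$. By (1), $M_q(\hat{\mathbf x})=M_p(\mathbf x)$, where $p_S=q_{\hat S}$.

For $i\in G_j\setminus S$ we have $b_i(S)=\alpha_j(2\ell-n_j+1)$. Hence
$$
|b_i(S)|>1\iff \ell<r_j\ \text{ or }\ \ell\ge n_j-r_j.
$$
Call a step between $S$ and $S+i$ *forbidden* if this condition holds. A forbidden step does not change $\hat S$. So any monotone $p$ for which $p_S$ depends only on $\hat S$ is balanced, and Lemma 3.1 applies.

Conversely, $S$ can be turned into $\hat S$ by forbidden steps, adding or deleting one agent at a time. So a balanced $p$ satisfies $p_S=p_{\hat S}$, and therefore $M_p(\mathbf x)=M_p(\hat{\mathbf x})$. Theorem 3.4 completes the proof. ∎

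Consistency of Aversion is thus exactly the condition under which no report is clipped. At the other extreme, an odd group with $\alpha_j>1/2$ has $r_j=(n_j-1)/2$, so all its reports are replaced by its median. Call $f$ *unanimous* if $f(z,\dots,z)=z$ for all $z$.

**Corollary 3.6.** *Suppose that every group has odd size at least 3 and factor above $1/2$. Then the ex post truthful mechanisms are exactly the generalized medians of the group medians. If there is only one group, the median is the only unanimous ex post truthful mechanism.*

### 3.3 Competition Graphs

Peng and Zhou suggest allowing overlapping groups and competition between groups. We can settle which mechanisms exist in such models when competition is strong.

Call $A$ *strongly competitive* if every nonzero entry exceeds 1, and $a_{ik}\ne0$ implies $a_{ki}\ne0$. Its nonzero entries define an undirected *competition graph*. A connected component $C$ is *admissible* if

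- it is a clique of odd size, and
- $|b_i(S)|\le1$ for all $i\in C$ and all $S\subseteq C-i$ with $|S|=(|C|-1)/2$.

The second condition follows from the first if each agent weighs her competitors equally.

**Lemma 3.7.** *Let $A$ be regular and strongly competitive, and let $p$ be balanced. If $p_S<p_{S+i}$, then the component $C$ of $i$ is admissible and $|S\cap C|=(|C|-1)/2$.*

**Theorem 3.8.** *In a regular, strongly competitive instance, the ex post truthful mechanisms are exactly the generalized medians of the medians of the admissible components. If no component is admissible, they are exactly the constant mechanisms.*

*Proof.* Let $T(S)$ be the set of admissible components in which $S$ holds a majority. By Lemma 3.7, a balanced $p$ has the form $p_S=q_{T(S)}$ for a monotone $q$. Conversely, every such $p$ is balanced by the definition of admissibility. The median of an admissible component exceeds $z$ exactly when that component belongs to $T(R(z))$. The claim follows from (1) and Theorem 3.4. ∎

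A graph with no isolated vertex and a common edge weight above 1 is automatically regular. It therefore admits a non-constant ex post truthful mechanism if and only if some component is an odd clique. For example, deleting one edge from a clique on five agents leaves only constant mechanisms.

## 4 Social Cost

We return to the group model. Regularity is not needed in this section. Write $\lambda(i)$ for the load of the group of agent $i$. As observed in [PZ24],
$$
\mathrm{sc}(y,\mathbf x)=\sum_{i\in N}\bigl[(1-\lambda(i))\,|y-x_i|+\lambda(i)\bigr]. \tag{4}
$$
If no group is overloaded, their weighted median Res-M is strategyproof and minimizes (4). Otherwise some weights in (4) are negative. Let $O\ne\emptyset$ be the set of agents in overloaded groups, and define
$$
H=\sum_{i\in O}(\lambda(i)-1),\qquad L(y)=\sum_{i\notin O}(1-\lambda(i))\,|y-x_i|.
$$

**Mechanism 4.1 (Regularized Mechanism (Reg-M)).** Output the minimizer of $L(y)+H(y-\frac12)^2$ over $[0,1]$.

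This replaces the overloaded agents by a mass $H$ spread evenly over the interval, in the spirit of the uniform phantoms of [CPS16].

**Theorem 4.2.** *If some group is overloaded and all loads are at most $\lambda$, then Reg-M is strategyproof and has approximation ratio at most $(\lambda+1)/2$ for the social cost.*

*Proof.* Agents in $O$ have no influence. When $i\notin O$ reports $s$, the mechanism minimizes $w|y-s|+\psi(y)$, where $w\ge0$ and $\psi$ is strictly convex and independent of $s$. The minimizer is $\operatorname{med}(u,s,v)$, where $u\le v$ minimize $\psi(y)+wy$ and $\psi(y)-wy$ respectively. Since $\lambda(i)\le1$, her cost is nonincreasing up to $x_i$ and nondecreasing afterward, wherever the others truly are. Truthful reporting is therefore optimal.

Let $y$ be the output and $y^*$ an optimal location. Convexity of $L$ and first-order optimality of $y$ give $L(y)-L(y^*)\le H(2y-1)(y^*-y)$. By (4) and the triangle inequality,
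$$
\mathrm{sc}(y,\mathbf x)-\mathrm{sc}(y^*,\mathbf x)\le H\bigl[(2y-1)(y^*-y)+|y^*-y|\bigr].
$$
The bracket equals $2y(y^*-y)$ if $y^*\ge y$, and $2(1-y)(y-y^*)$ otherwise. In both cases it is at most $2y(1-y)\le\frac12$.

Every term of (4) is nonnegative, and each term with $i\in O$ is at least 1. The ratio is thus at most $1+H/(2|O|)\le(\lambda+1)/2$. ∎

**Theorem 4.3.** *For one group with load $\lambda>1$, every ex post truthful mechanism has approximation ratio at least $(\lambda+1)/2$ for the social cost. This also holds for randomized mechanisms, with costs evaluated in expectation.*

*Proof.* Fix $\mathbf x_{-i}$ and add the two truthfulness constraints between the locations $0$ and $1$ of agent $i$. The externality terms cancel, leaving $\mathbb E f(0,\mathbf x_{-i})\le\mathbb E f(1,\mathbf x_{-i})$. Hence $y_0=\mathbb Ef(0,\dots,0)$ is at most $y_1=\mathbb Ef(1,\dots,1)$.

The optimal cost per agent is 1 in both profiles. The mechanism's expected costs per agent are $\lambda-(\lambda-1)y_0$ and $1+(\lambda-1)y_1$. Their sum is at least $\lambda+1$. ∎

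## 5 Travel Cost

For the travel cost, the two notions of truthfulness differ sharply. If every group is overloaded, strategyproof mechanisms are constant by Proposition 2.2, so their ratio is unbounded. An ex post truthful mechanism may use the winsorized profile. The best choice gives each clipped report half its usual weight.

**Mechanism 5.1 (Trimmed Mechanism (Trim-M)).** Give weight 0 to the members of silent groups. In every other group $G_j$, give weight $1/2$ to the $r_j$ smallest and the $r_j$ largest reports, and weight 1 to the rest. Place these weights at the winsorized locations $\hat x_i$. Output the smallest $y\in[0,1]$ with at most half of the total weight strictly to its right.

Let $n^-(S)$ and $n^+(S)$ be the smallest and largest sizes of a set $T$ with $\hat T=\hat S$. Define
$$
\mu=\max_{S\subseteq N}\min\{n^+(S),\,n-n^-(S)\},\qquad \rho^*=\max\Bigl\{1,\frac{\mu}{n-\mu}\Bigr\},
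$$
with $\rho^*=\infty$ if $\mu=n$.

**Theorem 5.2.** *Trim-M is ex post truthful and has approximation ratio at most $\rho^*$ for the travel cost. In a regular instance, every ex post truthful mechanism has ratio at least $\rho^*$.*

*Proof.* Let $S=R(z)$ and $\ell=|S\cap G_j|$. The following table lists the contributions of group $j$.

| Case | To $n^-(S)$ | To $n^+(S)$ | Weight right of $z$ minus remaining weight |
|---|---|---|---|
| Silent | $0$ | $n_j$ | $0$ |
| Not silent, $\ell\le r_j$ | $0$ | $r_j$ | $r_j-n_j$ |
| $r_j<\ell<n_j-r_j$ | $\ell$ | $\ell$ | $2\ell-n_j$ |
| Not silent, $\ell\ge n_j-r_j$ | $n_j-r_j$ | $n_j$ | $n_j-r_j$ |

In each row, the last entry is the sum of the previous two minus $n_j$. The output $y$ therefore satisfies
$$
y>z\iff n^+(S)>n-n^-(S). \tag{5}
$$
This condition is monotone in $S$ and depends only on $\hat S$. By (1) and the proof of Theorem 3.5, Trim-M is a balanced generalized median, with all $p_S\in\{0,1\}$. So it is ex post truthful.

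*Upper bound.* Let $e(z)$ be the number of agents separated from $y$ by the cut at $z$. That is, $e(z)=|R(z)|$ if $y\le z$, and $e(z)=n-|R(z)|$ otherwise. Then $\mathrm{tc}(y,\mathbf x)=\int_0^1e(z)\,dz$, and (5) gives $e(z)\le\mu$. The same cut separates any other facility location from at least $\min\{e(z),n-e(z)\}\ge e(z)/\rho^*$ agents. Integrating gives the bound.

*Lower bound.* By Theorem 3.5, the mechanism is some $M_p$ in which $p_S$ depends only on $\hat S$. Choose $0<u<v<1$ so that $[u,v]$ contains no value of $p$, and let $S$ attain $\mu$.

If $p_S<u$, take $T$ with $\hat T=\hat S$ and $|T|=n^+(S)\ge\mu$. Place $T$ at $v$ and everyone else at $u$. By (1), the output is at most $u$, so its travel cost is at least $\mu(v-u)$. The location $v$ has travel cost at most $(n-\mu)(v-u)$.

If $p_S>v$, use $|T|=n^-(S)\le n-\mu$ instead. The output is then at least $v$, and comparison with $u$ gives the same ratio. ∎

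**Corollary 5.3.** *Suppose that no group is silent, and let $r=\sum_jr_j$. Then $\rho^*\le\frac{n+r}{n-r}<3$, and the first inequality is an equality for two groups with the same size and factor. For fixed $\lambda>1$, the optimal ex post truthful ratio, in the worst case over group structures with loads at most $\lambda$ and sizes at least $q$, tends to $\frac{3\lambda-1}{\lambda+1}$ as $q\to\infty$.*

*Proof.* The table gives $n^+(S)-n^-(S)\le r<n/2$, so $\mu\le(n+r)/2$. For two identical groups, $S=G_1$ attains this value.

For large $q$ no group is silent, and (3) gives $r/n\le\frac12(1-1/\lambda)+1/q$. This yields the upper bound in the limit.

For the lower bound, take two groups of the same size $n_1$, each with load $\lambda$. Then $r/n\to\frac12(1-1/\lambda)$ as $n_1$ grows. The instance is regular whenever $\frac{n_1-1}{2}(1-1/\lambda)$ is not an integer, which holds for infinitely many $n_1$. ∎

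## 6 Conclusion and Future Work

We characterized the deterministic ex post truthful mechanisms for regular instances of congested facility location, at every strength of competition. Beyond Consistency of Aversion, a mechanism must clip more and more of each group's reports, until an odd group is heard only through its median and an even group is not heard at all. We also determined the optimal ratios for the social cost and the travel cost.

Three directions remain open. The first is to describe the additional mechanisms that appear at critical factors. The second is to determine whether randomization improves the travel cost ratio or avoids the restriction to odd cliques. The third is to treat the maximum cost and private group memberships when groups are overloaded.

## References

- [Azi+20] H. Aziz, H. Chan, B. E. Lee, and D. C. Parkes. The capacity constrained facility location problem. *Games and Economic Behavior*, 2020.
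- [BJ83] K. C. Border and J. S. Jordan. Straightforward elections, unanimity and phantom voters. *Review of Economic Studies*, 1983.
- [CPS16] I. Caragiannis, A. D. Procaccia, and N. Shah. Truthful univariate estimators. *ICML*, 2016.
- [FNW23] T. Feng, A. Niemeyer, and Q. Wu. The limits of ex post implementation without transfers. *Theoretical Economics*, 2023.
- [FV21] A. Filos-Ratsikas and A. A. Voudouris. Approximate mechanism design for distributed facility location. *SAGT*, 2021.
- [Jeh+06] P. Jehiel, M. Meyer-ter-Vehn, B. Moldovanu, and W. R. Zame. The limits of ex post implementation. *Econometrica*, 2006.
- [Li+19] M. Li, L. Mei, Y. Xu, G. Zhang, and Y. Zhao. Facility location games with externalities. *AAMAS*, 2019.
- [MM11] J. Massó and I. Moreno de Barreda. On strategy-proofness and symmetric single-peakedness. *Games and Economic Behavior*, 2011.
- [Mou80] H. Moulin. On strategy-proofness and single peakedness. *Public Choice*, 1980.
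- [PT09] A. D. Procaccia and M. Tennenholtz. Approximate mechanism design without money. *EC*, 2009.
- [PZ24] C. Peng and H. Zhou. Mechanism design for congested facility location. arXiv:2409.20396, 2024.
- [WZL24] Y. Wang, H. Zhou, and M. Li. Positive intra-group externalities in facility location. *AAMAS*, 2024.
- [ZCL24] H. Zhou, H. Chan, and M. Li. Altruism in facility location problems. *AAAI*, 2024.

## A Missing Proofs

### Proof of Proposition 2.2

Let $i$ belong to an overloaded group $G_j$, and fix any reports $\mathbf x'_{-i}$. Consider a true profile with $i$ at $s$ and all other members of $G_j$ at 0. Her cost has slope at most $1-\lambda_j<0$, so it is strictly decreasing in the facility location. Strategyproofness gives $f(s,\mathbf x'_{-i})\ge f(s',\mathbf x'_{-i})$ for every $s'$. Exchanging $s$ and $s'$ gives equality. ∎

### Proof of Lemma 3.1

Fix $\mathbf x$ and $i$, and let $u=M_p(0,\mathbf x_{-i})$ and $v=M_p(1,\mathbf x_{-i})$. By (2), every report yields a point of $[u,v]$, and the truthful report yields the point nearest to $x_i$.

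For $z\in(u,v)$ and $S=R(z)-i$, (1) gives $p_S\le z<p_{S+i}$. Hence $|b_i(R(z))|=|b_i(S)|\le1$. The externality term of $c_i(\cdot,\mathbf x)$ is therefore 1-Lipschitz on $[u,v]$. Moving a distance $\delta$ within $[u,v]$ from the truthful outcome increases her own distance by $\delta$ and reduces the externality term by at most $\delta$. ∎

### Proof of Lemma 3.7

Fix $z\in[0,1)$, and call a set $S$ *winning* if $p_S>z$ and *losing* otherwise. Call $(S,i)$ a *swing* if $S$ is losing and $S+i$ is winning. Every pair with $p_S<p_{S+i}$ is a swing for some $z$, so it suffices to prove the conclusion for swings.

A swing satisfies $|b_i(S)|\le1$. Adding or removing one neighbor of $i$ changes $b_i$ by more than 2. Therefore:

(∗) If $(S,i)$ and $(T,i)$ are swings, then $S$ and $T$ do not differ in exactly one neighbor of $i$.

We prove three facts about any swing $(S,i)$.

**(a) If $k\notin S$ is a neighbor of $i$, then $(S,k)$ is a swing.** By (∗), $(S+k,i)$ is not a swing. Since $S+k+i$ is winning, so is $S+k$.

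**(b) If $l\in S$ is a neighbor of $i$, then $(S-l+i,l)$ is a swing.** By (∗), $(S-l,i)$ is not a swing. Since $S-l$ is losing, so is $S-l+i$.

**(c) If $k\notin S$ and $l\in S$ are neighbors of $i$, then $k$ and $l$ are adjacent, and $(S-l+k,i)$ is a swing.** By (a), $(S,k)$ is a swing. By (b), $S-l+i$ is losing.

Suppose that $k$ and $l$ are not adjacent. Then $S$ and $S-l+i$ differ in exactly one neighbor of $k$. By (∗), $S-l+i+k$ is losing, and hence so is $S-l+k$. Since $S+k$ is winning, both $(S-l+k,l)$ and $(S-l+k+i,l)$ are swings. This contradicts (∗).

So $k$ and $l$ are adjacent. Applying (b) to $(S,k)$ shows that $(S-l+k,l)$ is a swing. Applying (a) to that swing shows that $(S-l+k,i)$ is a swing, which proves (c).

Now let $(S,i)$ be a swing and let $C$ be the component of $i$. Agent $i$ has a competitor, all her nonzero weights exceed 1, and $|b_i(S)|\le1$. She therefore has neighbors both inside and outside $S$. By the exchange in (c), any two of her neighbors can be put on opposite sides of one of her swings, so they are adjacent. By (a) and (b), every agent of $C$ has a swing, and the same conclusion holds for each of them. A connected graph in which any two neighbors of any vertex are adjacent is a clique. Thus $C$ is a clique.

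Let $\ell=|S\cap C|$. Repeated exchanges show that $|b_i(T)|\le1$ for every $T\subseteq C-i$ of size $\ell$. The average of $b_i(T)$ over these sets is $\bar a\,(2\ell-|C|+1)$, where $\bar a>1$ is the average weight that $i$ places on her neighbors. The integer $2\ell-|C|+1$ must therefore be zero. So $|C|$ is odd, $\ell=(|C|-1)/2$, and $i$ satisfies the second condition of admissibility. Every agent of $C$ has a swing, so every agent of $C$ satisfies that condition. ∎
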